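# A Doubly Robust, Oracle-Efficient Algorithm for Offline Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline constrained reinforcement learning (RL), logged transitions are used to choose a policy that earns high reward within limits on expected cost. Under partial coverage, guarantees with general function approximation typically add one of two assumptions to value realizability: Bellman completeness, or realizability of marginalized importance weights. We show that only the *product* of the two approximation errors needs to be small. Against any policy with density ratio at most $C$, our algorithm has error
$$\widetilde O\left(\frac{\sqrt C}{(1-\gamma)^2}\Big(\sqrt{\frac{\log \mathcal N}{n}}+\zeta_{\mathcal W}\,\zeta_{\mathcal G}\Big)\right),$$
where $\mathcal N$ measures the size of the function classes, $\zeta_{\mathcal W}$ is the weight error and $\zeta_{\mathcal G}$ is the completeness error. The product term cannot be improved when $\sqrt C\zeta_{\mathcal G}\le\zeta_{\mathcal W}$. The algorithm runs in polynomial time given supervised learning oracles, needs no policy class, and returns a single stationary policy. With high probability, any policy it returns satisfies the constraints exactly, however large the two errors are.

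## 1 INTRODUCTION

A learner in offline constrained RL must propose a policy that performs well and respects cost limits, without trying it first. In large state spaces, what it can promise depends on what the data cover and on what its function classes represent.

On coverage, the aim is to compete with any policy that the data cover, assuming nothing about other policies. On representation, realizable value functions are not enough [7], and there are two main remedies. One is *Bellman completeness*, which asks that Bellman backups be representable [4, 14, 21]. The other is realizability of the comparator's *marginalized importance weight* (MIW) [23, 25]. Hong, Li and Tewari [10] brought the second remedy to constrained RL under coverage of all policies. Ko, Tewari and Hong [13] later required coverage of only one.

Three gaps remain. First, existing methods commit to one remedy and are not helped by the other when it fails. Second, they call min-max solvers or no-regret learners over the function classes. Third, the $1/\epsilon^2$ actor-critic bounds include the complexity of a policy class containing the actor's iterates. For a softmax actor run for $T\approx1/\epsilon^2$ rounds with critic class $\mathcal F$, this complexity can be of order $T\log|\mathcal F|$, and the bound becomes $1/\epsilon^4$.

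We close all three gaps with one algorithm, Damped Recursive Actor-Critic (DRAC).

- **Double robustness.** The approximation error is the product $\zeta_{\mathcal W}\zeta_{\mathcal G}$. It vanishes if either assumption holds, and the rate stays $n^{-1/2}$ if both errors are $n^{-1/4}$. The algorithm knows neither error.
- **Reduction to supervised learning at the optimal rate.** For arbitrary, possibly nonconvex classes, DRAC uses only least squares and linear-loss minimization. When the product vanishes, its sample complexity is $\widetilde O(C\log\mathcal N/((1-\gamma)^4\epsilon^2))$, with no policy-class term.
- **Safety from value realizability alone.** Feasibility of the output does not depend on coverage, completeness, MIW realizability or Slater's condition.
- **A lower bound.** No learner can remove the product term using a number of samples independent of the number of states.

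The first two contributions also apply to unconstrained RL.

### 1.1 Related Work

**Offline RL with completeness.** Xie et al. [21] obtain the rate $n^{-1/2}$ by searching over policies and version spaces. Their tractable variant is slower, and they ask whether this gap can be closed. Our result closes it under density-ratio coverage. Later actor-critic methods keep the min-max critic [5, 19] or assume a pessimistic critic as an oracle [16]. Nguyen-Tang and Arora [19] prove an error of order $\sqrt{\log(|\mathcal F||\Pi_T|)/n}+T^{-1/2}$, where $\Pi_T$ is the class of $T$-round softmax policies. Efficient methods are known for linear classes [22] and under uniform coverage [6]. Realizability and completeness for the optimality operator alone do not suffice under partial coverage [17].

**Offline constrained RL.** Table 1 lists the closest algorithms. Linear programming methods [23, 24] can avoid a policy class, but they need the behavior policy or data distribution to extract a policy, or else a separate cloning step.

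**Double robustness and other ingredients.** Product-form errors are known for evaluating a fixed policy [12, 20]. We know of no such published guarantee for policy optimization under partial coverage. Our Lagrangian, and the fact that any weight certifies a policy whose value function is realizable, come from minimax value intervals [11]. Our potential is related to the dual objective of logistic Q-learning [3]. Dyadic telescoping estimators appear in [2, 8], and variance penalties in [18]. The new device is a damped recursion whose potential pays for both the variance penalty and the regression error.

*Table 1. Algorithms with general value classes. All assume realizable policy values.*

| Algorithm | Constraints | Coverage | Extra assumption | Oracles | Policy class |
|---|---|---|---|---|---|
| PSPI [21], GOPO [19] | No | One policy | Completeness | Min-max | Yes |
| A-Crab [25] | No | One policy | MIW | Min-max, no-regret | Yes |
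| MBCL [14] | Yes | All policies | Completeness | Regression | Implicit |
| PDCA [10] | Yes | All policies | MIW | Min-max, no-regret, policy evaluation | Yes |
| PDOCRL [13] | Yes | One policy | MIW | No-regret, linear | Yes |
| **DRAC** | Yes | One policy | Small product of errors | Regression, linear | No |

## 2 PRELIMINARIES & NOTATIONS

**Notation.** We write $x=(s,a)$, $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $[z]=\min\{1,\max\{0,z\}\}$. The notation $O(\cdot)$ hides universal constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

### 2.1 Constrained Markov Decision Process

The state space is countable and the action set satisfies $2\le|\mathcal A|<\infty$. The transition kernel $P$ is unknown, the discount factor is $\gamma\in(0,1)$, and the initial state is $s_0$. The reward $U_0$ and the costs $U_1,\dots,U_I$ are known and take values in $[0,1]$. We allow $I=0$.

For a policy $\pi$, let $J_i(\pi)$ be the expected discounted sum of $U_i$, let $Q_i^\pi$ be the action-value function, and let $d^\pi$ be the normalized discounted occupancy measure. The Bellman operator is
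$$(\mathcal T_i^\pi f)(x)=U_i(x)+\gamma\,\mathbb E_{s'\sim P(\cdot|x)}f(s',\pi).$$
The goal is to maximize $J_0(\pi)$ subject to $J_i(\pi)\le\tau_i$ for $i\ge1$. Every mixture or history-dependent policy shares its occupancy measure with a stationary policy [1], so it suffices to consider stationary comparators.

### 2.2 Offline Dataset

We have $n\ge3$ independent transitions $(x,s')$, with $x\sim\mu$ and $s'\sim P(\cdot|x)$. The distribution $\mu$ is arbitrary and unknown. We write $\mathbb E$ for expectation over a fresh transition and $\|\cdot\|$ for the $L^2(\mu)$ norm.

The MIW of $\pi$ is $w^\pi=d^\pi/\mu$. Given an input $C\ge1$, we call $\pi$ *covered* if $d^\pi\le C\mu$.

### 2.3 Function Approximation

We use a value class $\mathcal F$ and a regression class $\mathcal G$, both with range $[0,\frac1{1-\gamma}]$. We also use a weight class $\mathcal W$ with range $[0,C]$ and $0\in\mathcal W$.

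**Assumption 1 (Value realizability).** $Q_i^\pi\in\mathcal F$ for all $i$ and all stationary $\pi$.

The proof uses this only for the softmax policies that DRAC can return. We assume nothing about the accuracy of $\mathcal G$ or $\mathcal W$.

**Definition 1 (Approximation errors).**
$$\zeta_{\mathcal G}=\sup_{\pi,\,i,\,f\in\mathcal F}\ \inf_{g\in\mathcal G}(1-\gamma)\|g-\mathcal T_i^\pi f\|,\qquad \zeta_{\mathcal W}(\pi)=\inf_{w\in\operatorname{conv}\mathcal W}\big\|\sqrt w-\sqrt{w^\pi}\big\|.$$

Both errors lie in $[0,1]$. Bellman completeness gives $\zeta_{\mathcal G}=0$ with $\mathcal G=\mathcal F$. MIW realizability gives $\zeta_{\mathcal W}(\pi)=0$.

Let $\mathcal N$ be the product of the sup-norm covering numbers of the three classes at radius $n^{-3}$. For finite classes, $\mathcal N\le|\mathcal F||\mathcal G||\mathcal W|$. For a failure probability $\delta$, put
$$\iota=\log\big(n(I+1)\mathcal N/\delta\big),\qquad \Lambda=1+\log|\mathcal A|.$$

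### 2.4 Oracles

We access $\mathcal G$ by least squares, which minimizes $\sum_j(g(x_j)-z_j)^2$. We access $\mathcal F$ and $\mathcal W$ by minimizing a linear loss $\sum_j z_jh(x_j)$ over the class. The linear loss is the limit of least squares with labels $-Kz_j$ as $K\to\infty$. Returned functions can be evaluated at any point.

## 3 ALGORITHM & MAIN RESULTS

### 3.1 Tests and the Lagrangian

A *run* of the algorithm has targets $t_0,\dots,t_I$, a tolerance $\varepsilon\in(0,1]$ and a correction rate $\lambda\in(0,1]$. With $\sigma_0=1$ and $\sigma_i=-1$ for $i\ge1$, it seeks a policy that nearly satisfies $\sigma_i(J_i(\pi)-t_i)\ge0$ for every $i$.

A *test* is a pair $k=(i,f)$ with $f\in\mathcal F$. Define
$$q_k=\sigma_i(1-\gamma)f,\qquad u_k=\sigma_i(1-\gamma)U_i,\qquad b_k=\sigma_i(1-\gamma)^2t_i,$$
$$\rho_k^\pi(x,s')=u_k(x)+\gamma q_k(s',\pi)-q_k(x).$$
The Lagrangian of a weight function $\omega$ and a policy $\pi$ is
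$$\ell_k(\omega,\pi)=(1-\gamma)q_k(s_0,\pi)-b_k+\mathbb E[\omega\rho_k^\pi].$$

A *combination* $\beta$ assigns nonnegative coefficients to finitely many tests, with total $|\beta|$. We extend $q,u,b,\rho,\ell$ linearly to combinations. Then $|\rho_\beta^\pi|\le|\beta|$, and $q_\beta$ takes values in an interval of length $|\beta|$.

### 3.2 Actor and Weight Correction

An *iterate* is a pair $X=(\alpha,y)$, where $\alpha$ is a combination and $y$ is a real function of $x$. Its policy is $\pi_\alpha(a|s)\propto e^{q_\alpha(s,a)}$. The function $y$ corrects every candidate weight $w$ pointwise:
$$\omega_w(y)=w\chi_1(y)+C\chi_2(y),\qquad \chi_1(y)=[1+y],\quad\chi_2(y)=[y].$$
This expression is affine in $w$, equals $w$ at $y=0$, and lies in $[0,2C]$. It is nondecreasing and $C$-Lipschitz in $y$.

For a combination $\beta$, let
$$V_{\alpha,\beta}(s)=\log\sum_a\pi_\alpha(a|s)e^{q_\beta(s,a)},\qquad e_{\alpha,\beta}=u_\beta+\gamma PV_{\alpha,\beta}-q_\beta.$$
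The *exact step* from $X$ by $\beta$ is
$$X\oplus\beta=(\alpha+\beta,\ y+\lambda e_{\alpha,\beta}).$$
It depends on $P$, so we estimate it. Jensen's inequality and the definition of softmax give, at each state,
$$q_\beta(s,\pi_\alpha)\le V_{\alpha,\beta}(s)=q_\beta(s,\pi_{\alpha+\beta})-\mathrm{KL}(\pi_{\alpha+\beta}\|\pi_\alpha)(s).\tag{1}$$
Hence there is an explicit statewise mixture $\tilde\pi$ of $\pi_\alpha$ and $\pi_{\alpha+\beta}$ with $q_\beta(s,\tilde\pi)=V_{\alpha,\beta}(s)$. It follows that
$$e_{\alpha,\beta}=\sum_{k=(i,f)}\beta_k\sigma_i(1-\gamma)\big(\mathcal T_i^{\tilde\pi}f-f\big),\qquad |e_{\alpha,\beta}|\le|\beta|.\tag{2}$$
The *fitted step* replaces each $\mathcal T_i^{\tilde\pi}f$ in (2) by the least-squares fit in $\mathcal G$ to the labels $U_i(x)+\gamma f(s',\tilde\pi)$ on a batch of data.

### 3.3 Critic Scores

A run uses the following parameters, where $c_0$ is a sufficiently large universal constant:
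$$L=\Big\lceil\log_2\frac{6C\Lambda}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac1{2L},\qquad\theta=1-\eta,$$
$$a_j=\frac{(2\theta)^j\varepsilon}{C},\qquad \kappa_j=\frac{\eta}{16a_j},\qquad m_j=2^j\lceil c_0L^2\iota\rceil.$$
The $a_j$ increase with $j$. Since $\theta^L\ge\frac12$,
$$Ca_j\le2^j\varepsilon,\qquad 3\Lambda\le a_L\varepsilon\le12\Lambda.\tag{3}$$

Each fitted step from $(\alpha,y)$ to $(\alpha',y')$ is recorded as a *link*. A link has a level $j$ and its own fresh batch of $m_j$ transitions. Let $\mathrm{TV}$ be the total variation distance between $\pi_{\alpha'}(\cdot|s')$ and $\pi_\alpha(\cdot|s')$. The link's *increment* $Y$ and *movement* $D$ are the following functions of $(x,s')$:
$$Y_{k,w}=\omega_w(y')\rho_k^{\pi_{\alpha'}}-\omega_w(y)\rho_k^{\pi_\alpha},\qquad D_w=wM_1^2+CM_2^2,$$
$$M_r=|\chi_r(y')-\chi_r(y)|+\gamma\chi_r(y')\,\mathrm{TV},\qquad r=1,2.$$
The initial iterate $X_0=(0,0)$ has a *root link* of level $L$, with $Y_{k,w}=w\rho_k^{\pi_0}$ and $D_w=w$.

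The *chain* of an iterate is the sequence of links leading to it, starting with the root link. The score at $X=(\alpha,y)$ is
$$\hat\ell_k(w)=(1-\gamma)q_k(s_0,\pi_\alpha)-b_k+\sum_{\text{chain of }X}\widehat{\mathbb E}\big[Y_{k,w}-\kappa_jD_w\big].\tag{4}$$
Here $j$ is the level of the link and $\widehat{\mathbb E}$ averages over its batch. The score is affine in $w$, and affine in $f$ for each fixed $i$.

### 3.4 Proposed Algorithm

**Algorithm 1: $\mathrm{Block}(j,X)$, with $X=(\alpha,y)$**

If $j=0$:

1. Find $\bar w\in\operatorname{conv}\mathcal W$ and a combination $\bar\beta$ with $|\bar\beta|=1$ such that
$$\max_{w\in\mathcal W}\sum_k\bar\beta_k\hat\ell_k(w)\le\min_k\hat\ell_k(\bar w)+\varepsilon.\tag{5}$$
2. If $\min_k\hat\ell_k(\bar w)\ge-5\varepsilon$, end the entire run and **accept** $\pi_\alpha$. Otherwise return $a_0\bar\beta$.

If $j\ge1$:

1. Set $\beta^1=\mathrm{Block}(j-1,X)$.
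2. Let $X'$ be the fitted step from $X$ by $\theta\beta^1$, using $m_{j-1}$ fresh transitions. Record a link of level $j-1$ with a second fresh batch.
3. Set $\beta^2=\mathrm{Block}(j-1,X')$.
4. Return $\theta(\beta^1+\beta^2)$.

A run is the call $\mathrm{Block}(L,X_0)$. A call at level $j$ that returns has $|\beta|=a_j$, and every chain has at most $L+1$ links.

For a universal constant $c_1$, sufficiently large relative to $c_0$, let
$$\varepsilon_n=c_1\sqrt{\frac{C\Lambda\iota\log^3n}{n}}.$$

**Algorithm 2: DRAC**

1. Using the same dataset each time, perform a run for every
$$\varepsilon\in\{2^j\varepsilon_n:j\ge0\}\cap(0,1],\qquad\lambda\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\},\qquad v\in\frac{\{-n,\dots,n\}}{n(1-\gamma)}.$$
The targets are $t_0=v+\frac{6\varepsilon}{(1-\gamma)^2}$ and $t_i=\tau_i-\frac{6\varepsilon}{(1-\gamma)^2}$ for $i\ge1$.
2. Return an accepted policy $\hat\pi$ with the largest $v$. Abstain if no run accepts.

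### 3.5 Main Results

For a covered policy $\pi$, define
$$\mathrm{err}(\pi)=\frac{13}{(1-\gamma)^2}\Big(\varepsilon_n+c_1\sqrt C\,\zeta_{\mathcal W}(\pi)\,\zeta_{\mathcal G}\log n\Big).$$

**Theorem 1.** *DRAC uses $\mathrm{poly}(n,|\mathcal A|,I+1)$ oracle calls and elementary operations. Under Assumption 1, with probability at least $1-\delta$, both of the following hold.*

*(a) Safety. If DRAC returns $\hat\pi$, then $J_i(\hat\pi)\le\tau_i$ for all $i\ge1$.*

*(b) Optimality. For every covered $\pi$ with $\mathrm{err}(\pi)\le\frac1{1-\gamma}$ and $J_i(\pi)\le\tau_i-\mathrm{err}(\pi)$ for all $i\ge1$, DRAC does not abstain and*
$$J_0(\hat\pi)\ge J_0(\pi)-\mathrm{err}(\pi).$$

**Corollary 1.** *Suppose Assumption 1 holds and an optimal feasible policy $\pi^\star$ is covered. Suppose also that either $w^{\pi^\star}\in\mathcal W$ or $\zeta_{\mathcal G}=0$. For $\epsilon\le\frac1{1-\gamma}$, run DRAC with thresholds $\tau_i+\epsilon$. Then*
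$$n=\widetilde O\left(\frac{C\log|\mathcal A|\,\log((I+1)\mathcal N/\delta)}{(1-\gamma)^4\epsilon^2}\right)$$
*transitions suffice to obtain, with probability at least $1-\delta$, a stationary policy with $J_0(\hat\pi)\ge J_0(\pi^\star)-\epsilon$ and $J_i(\hat\pi)\le\tau_i+\epsilon$ for all $i\ge1$.*

The tabular lower bound $\Omega(C|\mathcal S|/((1-\gamma)^3\epsilon^2))$ for $|\mathcal S|$ states [15] shows that the dependence on $C$, $\log\mathcal N$ and $\epsilon$ is optimal up to logarithms. The next result concerns the product term.

**Theorem 2.** *Let $\gamma=\frac12$, $I=0$, $C\ge4$ and $0<\sqrt C\zeta_2\le\zeta_1\le1$. For every $n$, there are classes $\mathcal F,\mathcal G,\mathcal W$ of size at most three, a distribution $\mu$, and a family of two-action MDPs with the following properties. Each member satisfies Assumption 1 and $\zeta_{\mathcal G}\le\zeta_2$, and has a covered optimal policy with $\zeta_{\mathcal W}(\pi^\star)\le\zeta_1$. Every learner given $n$ transitions has expected suboptimality at least $\sqrt C\zeta_1\zeta_2/192$ on some member.*

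## 4 ANALYSIS

Reusing data across actor updates brings in the complexity of a policy class, while estimating each Lagrangian from scratch costs too many samples. DRAC uses fresh data, but spends only about $2^j$ transitions on a link spanning $2^j$ updates. Each level therefore has the same total cost. A small batch is accurate only if the link's movement is small, and we cannot ensure that. Instead, damping by $\theta$ lowers a potential by enough to pay for whatever movement occurs.

The lemmas below are proved in the Supplementary Materials.

### 4.1 An Accepted Policy Nearly Meets Its Targets

**Lemma 1.** *Let $k=(i,f)$. If either $f=Q_i^\pi$ or $\omega=w^\pi$, then*
$$\ell_k(\omega,\pi)=\sigma_i(1-\gamma)^2(J_i(\pi)-t_i).$$

Define the population penalty
$$\mathrm{pen}_w(X)=\sum_{\text{chain of }X}2\kappa_j\,\mathbb E D_w.$$

**Lemma 2.** *Each run uses at most $n$ transitions and has $L\le\log_2n$. With probability at least $1-\delta$, the following hold in all runs.*

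*(i) At each visited iterate $X=(\alpha,y)$, for every test $k$ and every $w\in\operatorname{conv}\mathcal W$,*
$$-\mathrm{pen}_w(X)-\varepsilon\le\hat\ell_k(w)-\ell_k(\omega_w(y),\pi_\alpha)\le\varepsilon.$$

*(ii) For each link of level $j<L$, the fitted correction $y'$ and the correction $\bar y$ of the corresponding exact step satisfy*
$$\|y'-\bar y\|^2\le\lambda^2a_j^2\Big(3\zeta_{\mathcal G}^2+\frac{2^{-j}}{4L^2}\Big).$$

Suppose a run accepts $\pi$. Apply the upper bound in (i) to $\bar w$ and the tests $(i,Q_i^\pi)$. By Lemma 1,
$$\sigma_i(1-\gamma)^2(J_i(\pi)-t_i)\ge-6\varepsilon\qquad\text{for all }i.\tag{6}$$

### 4.2 A Run with Attainable Targets Accepts

Fix $w\in\operatorname{conv}\mathcal W$, which is used only in the analysis. Pointwise in $x$, let $\psi(z)=\int_0^z\omega_w(z')\,dz'$. This function is convex and nondecreasing, and its derivative is $C$-Lipschitz. For $X=(\alpha,y)$, define the change in potential
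$$\Phi(X;\beta)=(1-\gamma)V_{\alpha,\beta}(s_0)-b_\beta+\frac1\lambda\mathbb E\big[\psi(y+\lambda e_{\alpha,\beta})-\psi(y)\big].$$

**Lemma 3.** *For all iterates $X=(\alpha,y)$ and combinations $\beta,\beta'$:*

*(a) $\Phi(X;\beta+\beta')=\Phi(X;\beta)+\Phi(X\oplus\beta;\beta')$.*

*(b) $0\le\Phi(X;\beta)-\ell_\beta(\omega_w(y),\pi_\alpha)\le C|\beta|^2$.*

*(c) If $\bar D_w$ is the movement from $X$ to $X\oplus\theta\beta$, then*
$$\Phi(X;\theta\beta)\le\theta\Phi(X;\beta)-\tfrac\eta4\mathbb E\bar D_w.$$

*(d) For any bounded corrections $\bar y,y'$,*
$$\Phi((\alpha,\bar y);\theta\beta)\le\theta\Phi((\alpha,y');\beta)+\frac{C\|y'-\bar y\|^2}{2\eta\lambda}.$$

*(e) For every covered $\pi$,*
$$\Phi(X_0;\beta)\ge\ell_\beta(w^\pi,\pi)-\log|\mathcal A|-\frac2\lambda\big\|\sqrt w-\sqrt{w^\pi}\big\|^2.$$

Part (c) pays for the penalty, and part (d) makes the regression error enter quadratically. Induction over the recursion then pushes the potential below the bound in (e), unless the run accepts.

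**Lemma 4.** *Suppose the event of Lemma 2 holds. A run accepts if there is a covered $\pi$ with $\sigma_i(J_i(\pi)-t_i)\ge0$ for all $i$ and*
$$\zeta_{\mathcal W}(\pi)^2<\lambda\Lambda,\qquad 144L^2C\,\lambda\Lambda\,\zeta_{\mathcal G}^2\le\varepsilon^2.\tag{7}$$

The first condition in (7) says that $\lambda$ is large enough to repair the weight class. The second says that it is small enough to tolerate the regression bias. Both can be met once $\varepsilon$ exceeds a constant multiple of $L\sqrt C\zeta_{\mathcal W}\zeta_{\mathcal G}$, which gives the product in Theorem 1.

## 5 CONCLUSION

Under value realizability and single-policy coverage, offline constrained RL reduces to supervised learning at the rate $n^{-1/2}$. Failures of completeness and of MIW realizability matter only through their product.

Our coverage condition is an $\ell_\infty$ bound, which is stronger than the $\ell_2$ or class-dependent conditions on the comparator in [21, 25]. Extending the reduction to those conditions remains open, as does a matching lower bound when $\sqrt C\zeta_{\mathcal G}>\zeta_{\mathcal W}$. We have not optimized the horizon dependence or the polynomial running time.

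## References

[1] E. Altman. *Constrained Markov Decision Processes.* 1999.

[2] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[3] J. Bas-Serrano, S. Curi, A. Krause, G. Neu. Logistic Q-learning. AISTATS, 2021.

[4] J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.

[5] C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.

[6] Q. Di, H. Zhao, J. He, Q. Gu. Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. arXiv:2310.01380.

[7] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.

[8] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

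[9] E. Hazan. *Introduction to Online Convex Optimization*, Chapter 7, 2016. The method originates in E. Hazan, S. Kale, Projection-free online learning, ICML, 2012.

[10] K. Hong, Y. Li, A. Tewari. A primal-dual-critic algorithm for offline constrained reinforcement learning. arXiv:2306.07818.

[11] N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.

[12] N. Kallus, M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.

[13] S. Ko, A. Tewari, K. Hong. Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.

[14] H. Le, C. Voloshin, Y. Yue. Batch policy learning under constraints. ICML, 2019.

[15] G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

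[16] X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.

[17] H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.

[18] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[19] T. Nguyen-Tang, R. Arora. On sample-efficient offline reinforcement learning: Data diversity, posterior sampling, and beyond. arXiv:2401.03301.

[20] Z. Tang, Y. Feng, L. Li, D. Zhou, Q. Liu. Doubly robust bias reduction in infinite horizon off-policy estimation. ICLR, 2020.

[21] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. arXiv:2106.06926.

[22] A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.

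[23] W. Zhan, B. Huang, A. Huang, N. Jiang, J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.

[24] H. Zhang, X. Peng, H. Wei, X. Liu. Safe and efficient: A primal-dual method for offline convex CMDPs under partial data coverage. NeurIPS, 2024.

[25] H. Zhu, P. Rashidinejad, J. Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. arXiv:2301.12714.

# Supplementary Materials

## A LAGRANGIAN IDENTITIES

*Proof of Lemma 1.* If $f=Q_i^\pi$, then $\mathbb E[\rho_k^\pi\mid x]=0$ and $f(s_0,\pi)=J_i(\pi)$. If $\omega=w^\pi$, the flow equation for $d^\pi$ gives
$$\mathbb E\big[w^\pi(x)\big(U_i(x)+\gamma f(s',\pi)-f(x)\big)\big]=(1-\gamma)\big(J_i(\pi)-f(s_0,\pi)\big).$$
In either case, substitution into $\ell_k$ proves the claim. ∎

## B CONCENTRATION INEQUALITIES

*Proof of Lemma 2.*

**Sample count.** If any run takes place, then $\varepsilon_n\le\varepsilon\le1$. Hence $C\le n$ and $2^L\le12C\Lambda/\varepsilon^2\le n$. At level $j<L$ there are at most $2^{L-1-j}$ links, each using two batches of size $m_j$. Including the root, the total is at most
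$$(L+1)2^Lm_0=O\big(c_0L^3\iota C\Lambda/\varepsilon^2\big).$$
This is at most $n$ for large $c_1$.

Assign disjoint batches to the nodes of the recursion in advance. Each batch is then independent of everything used earlier in its run.

We apply Bernstein's inequality conditionally on that past, in the following form. If $|Z|\le B$, then for a batch of size $m$, with probability at least $1-2e^{-10\iota}$,
$$|(\widehat{\mathbb E}-\mathbb E)Z|\le O\Big(\sqrt{\mathbb E[Z^2]\,\iota/m}+B\iota/m\Big).\tag{8}$$
There are at most $6n^3$ runs and $n$ links per run. We apply (8) at most $2(I+1)\mathcal N$ times per link, to elements of the covers. The total failure probability is at most $\delta$.

**Part (i).** Consider a link of level $j<L$, made by a step $\beta$ with $|\beta|\le a_j$. By (1) and Pinsker's inequality,
$$2\,\mathrm{TV}^2\le\mathrm{KL}\le q_\beta(s',\pi_{\alpha'})-q_\beta(s',\pi_\alpha)\le a_j\mathrm{TV}.$$
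Thus $\mathrm{TV}\le a_j/2$. Also $|y'-y|\le a_j$, because $(1-\gamma)|g-f|\le1$ for $g\in\mathcal G$ and $f\in\mathcal F$. Therefore $M_r\le2\min\{a_j,1\}$.

For a test $k$, we have $|\rho_k^{\pi_\alpha}|\le1$ and $|\rho_k^{\pi_{\alpha'}}-\rho_k^{\pi_\alpha}|\le\gamma\mathrm{TV}$. So $|Y_{k,w}|\le wM_1+CM_2$. With the Cauchy–Schwarz inequality, this gives
$$|Y_{k,w}|\le4Ca_j,\qquad D_w\le8Ca_j^2,\qquad Y_{k,w}^2\le2CD_w.$$
These three bounds also hold for the root link, since $a_L\ge1$.

Put $Z=Y_{k,w}-\kappa_jD_w$. Since $\kappa_ja_j\le1/16$, we have $|Z|\le5Ca_j$ and $Z^2\le5CD_w$. By (8), the AM–GM inequality and (3),
$$|(\widehat{\mathbb E}-\mathbb E)Z|\le\kappa_j\mathbb ED_w+O\Big(\frac{C\iota}{\kappa_jm_j}+\frac{Ca_j\iota}{m_j}\Big)\le\kappa_j\mathbb ED_w+O\Big(\frac{\varepsilon}{c_0L}\Big).$$

Moving $f$ and $w$ by $n^{-3}$ in sup norm changes $Z$ and $\kappa_jD_w$ by $O(Cn^{-3})=O(n^{-2})$. For large $c_0$ and $c_1$, all tests $k$ and all $w\in\mathcal W$ therefore satisfy
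$$\mathbb EY_{k,w}-2\kappa_j\mathbb ED_w-\frac\varepsilon{L+1}\le\widehat{\mathbb E}Z\le\mathbb EY_{k,w}+\frac\varepsilon{L+1}.$$
These inequalities are affine in $w$, so they extend to $\operatorname{conv}\mathcal W$. Along the chain of $(\alpha,y)$, the increments telescope to $\omega_w(y)\rho_k^{\pi_\alpha}$. Summing over the chain proves (i).

**Part (ii).** The policy $\tilde\pi$ is fixed before the regression batch is read. For a test $(i,f)$, let $z=U_i(x)+\gamma f(s',\tilde\pi)$ and $g^\ast=\mathcal T_i^{\tilde\pi}f$. For $g\in\mathcal G$, put
$$Z_g=(1-\gamma)^2\big((g-z)^2-(g^\ast-z)^2\big).$$
Then $|Z_g|\le1$, $\mathbb EZ_g=(1-\gamma)^2\|g-g^\ast\|^2$ and $\mathbb EZ_g^2\le4\,\mathbb EZ_g$. Applying (8) on the covers and rounding gives, for all $i,f,g$,
$$|(\widehat{\mathbb E}-\mathbb E)Z_g|\le\tfrac12\mathbb EZ_g+O(\iota/m_j).$$
The least-squares fit $\hat g$ minimizes $\widehat{\mathbb E}Z_g$. For large $c_0$, it follows that
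$$\mathbb EZ_{\hat g}\le3\inf_g\mathbb EZ_g+O(\iota/m_j)\le3\zeta_{\mathcal G}^2+\frac{2^{-j}}{4L^2}.$$
The triangle inequality applied to (2) proves (ii). ∎

## C PROPERTIES OF THE POTENTIAL

*Proof of Lemma 3.*

**(a)** We have $V_{\alpha,\beta+\beta'}=V_{\alpha,\beta}+V_{\alpha+\beta,\beta'}$, and the same identity holds for $e$. The terms in $\psi$ then telescope.

**(b)** By (1) and Hoeffding's lemma,
$$0\le V_{\alpha,\beta}(s)-q_\beta(s,\pi_\alpha)\le|\beta|^2/8.$$
By convexity and smoothness of $\psi$, together with (2),
$$0\le\frac{\psi(y+\lambda e_{\alpha,\beta})-\psi(y)}\lambda-\omega_w(y)e_{\alpha,\beta}\le\frac{C|\beta|^2}2.$$
Combine these bounds, using $0\le\omega_w(y)\le2C$. The total remainder lies between $0$ and $\frac34C|\beta|^2$.

**(c)** Write $X\oplus\theta\beta=(\bar\alpha,\bar y)$ and $\bar\omega=\omega_w(\bar y)$. Put $\bar\ell=\ell_\beta(\bar\omega,\pi_{\bar\alpha})$ and
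$$H=w\big(\chi_1(\bar y)-\chi_1(y)\big)^2+C\big(\chi_2(\bar y)-\chi_2(y)\big)^2.$$
Every nondecreasing 1-Lipschitz function $\chi$ satisfies
$$\int_y^{\bar y}\chi(z)\,dz\le\chi(\bar y)(\bar y-y)-\tfrac12\big(\chi(\bar y)-\chi(y)\big)^2.$$
Hence $\psi(\bar y)-\psi(y)\le\bar\omega(\bar y-y)-H/2$. Using the equality in (1) and $\lambda\le1$, we get
$$\Phi(X;\theta\beta)\le\theta\bar\ell-\mathbb E\big[\gamma\bar\omega\,\mathrm{KL}(\pi_{\bar\alpha}\|\pi_\alpha)(s')+H/2\big].$$
By Pinsker's inequality, $\bar D_w\le2H+2\gamma\bar\omega\,\mathrm{TV}^2\le2H+\gamma\bar\omega\,\mathrm{KL}$. Therefore
$$\theta\bar\ell\ge\Phi(X;\theta\beta)+\tfrac14\mathbb E\bar D_w.\tag{9}$$
Part (a) and the lower bound in (b) give $\Phi(X;\beta)\ge\Phi(X;\theta\beta)+\eta\bar\ell$. Multiplying by $\theta$ and substituting (9) proves (c).

**(d)** The map $\beta\mapsto V_{\alpha,\beta}$ is convex and vanishes at zero. Thus $V_{\alpha,\theta\beta}\le\theta V_{\alpha,\beta}$ and $e_{\alpha,\theta\beta}\le\theta e_{\alpha,\beta}$.

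Define $z$ pointwise by $\bar y=\theta y'+\eta z$. Monotonicity and convexity of $\psi$ give
$$\psi(\bar y+\lambda e_{\alpha,\theta\beta})\le\theta\psi(y'+\lambda e_{\alpha,\beta})+\eta\psi(z).$$
Smoothness gives
$$\psi(\bar y)\ge\theta\psi(y')+\eta\psi(z)-\tfrac C2\theta\eta(z-y')^2.$$
Subtract the second inequality from the first, and use $z-y'=(\bar y-y')/\eta$. Taking expectations, dividing by $\lambda$ and adding the terms at $s_0$ proves (d).

**(e)** Fix $x$. The concave function $z\mapsto w^\pi z-\psi(z)$ is maximized where $\omega_w(z)=w^\pi$. Its maximum is $(w-w^\pi)^2/(2w)$ if $w^\pi<w$, and $(w-w^\pi)^2/(2C)$ otherwise. Since $w^\pi\le C$, both values are at most $2(\sqrt w-\sqrt{w^\pi})^2$. So for every $z$,
$$\psi(z)\ge w^\pi z-2\big(\sqrt w-\sqrt{w^\pi}\big)^2.$$
Apply this with $z=\lambda e_{0,\beta}$. The claim follows from $V_{0,\beta}(s)\ge q_\beta(s,\pi)-\log|\mathcal A|$ and $\mathbb Ew^\pi=1$. ∎

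## D A RUN WITH ATTAINABLE TARGETS ACCEPTS

*Proof of Lemma 4.* By (7) and $0\in\mathcal W$, we can choose $w\in\operatorname{conv}\mathcal W$ with
$$\big\|\sqrt w-\sqrt{w^\pi}\big\|^2\le\min\{1,\lambda\Lambda\}.$$
In particular, $\mathbb Ew\le4$. Define $\Phi$ with this $w$.

Suppose the run never accepts. We prove by induction on $j$ that every call $\mathrm{Block}(j,X)$ returns a $\beta$ with
$$\Phi(X;\beta)\le a_j\Big(\mathrm{pen}_w(X)-2\varepsilon+\frac{j\varepsilon}L\Big).\tag{10}$$

**Base case.** Since the call does not accept, (5) gives $\sum_k\bar\beta_k\hat\ell_k(w)\le-4\varepsilon$. By Lemma 2(i),
$$\ell_{\bar\beta}(\omega_w(y),\pi_\alpha)\le\mathrm{pen}_w(X)-3\varepsilon.$$
Lemma 3(b) and $Ca_0=\varepsilon$ now give (10).

**Inductive step.** Consider $\mathrm{Block}(j+1,X)$, with $\beta^1$, $X'$ and $\beta^2$ as in Algorithm 1. Let $\bar X=X\oplus\theta\beta^1$. The iterates $X'$ and $\bar X$ have the same first component. Their corrections differ by $\xi=y'-\bar y$.

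Let $D_w$ and $\bar D_w$ be the movements from $X$ to $X'$ and to $\bar X$, respectively. Replacing $\bar y$ by $y'$ changes $M_r$ by at most $2|\chi_r(y')-\chi_r(\bar y)|$. Moreover, $\sum_r|\chi_r(y')-\chi_r(\bar y)|\le|\xi|$. Hence $D_w\le2\bar D_w+8C\xi^2$.

Parts (c) and (d) of Lemma 3 therefore give
$$\Phi(X;\theta\beta^1)\le\theta\Phi(X;\beta^1)-\tfrac\eta8\mathbb ED_w+\eta C\|\xi\|^2,$$
$$\Phi(\bar X;\theta\beta^2)\le\theta\Phi(X';\beta^2)+\frac{C\|\xi\|^2}{2\eta\lambda}.$$
By the choice of $\kappa_j$,
$$a_j\,\mathrm{pen}_w(X')=a_j\,\mathrm{pen}_w(X)+\tfrac\eta8\mathbb ED_w.$$
Add the two bounds using Lemma 3(a), and apply (10) to both subcalls. The terms in $\mathbb ED_w$ have a nonpositive sum, so
$$\Phi\big(X;\theta(\beta^1+\beta^2)\big)\le a_{j+1}\Big(\mathrm{pen}_w(X)-2\varepsilon+\frac{j\varepsilon}L\Big)+\frac{C\|\xi\|^2}{\eta\lambda}.$$
By Lemma 2(ii), (3) and (7),
$$\frac{C\|\xi\|^2}{\eta\lambda}\le2La_j\Big(3\lambda Ca_j\zeta_{\mathcal G}^2+\frac{Ca_j2^{-j}}{4L^2}\Big)\le2La_j\Big(\frac{36\lambda\Lambda C\zeta_{\mathcal G}^2}{\varepsilon}+\frac{\varepsilon}{4L^2}\Big)\le\frac{a_j\varepsilon}L.$$
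Since $a_j\le a_{j+1}$, this proves (10) at level $j+1$.

**Contradiction.** At the root, $a_L\,\mathrm{pen}_w(X_0)=\eta\,\mathbb Ew/8<1$. By (10) and (3), the returned combination satisfies $\Phi(X_0;\beta)<1-3\Lambda$.

Since $\pi$ meets the targets, Lemma 1 gives $\ell_\beta(w^\pi,\pi)\ge0$. Lemma 3(e) then gives
$$\Phi(X_0;\beta)\ge-\log|\mathcal A|-2\Lambda=1-3\Lambda.$$
These bounds contradict each other, so the run accepts. ∎

## E PROOF OF MAIN RESULTS

### E.1 Proof of Theorem 1 and Corollary 1

We work on the event of Lemma 2, which does not depend on the comparator.

**Safety.** By (6) and the choice of targets, a policy accepted in a run with parameter $v$ has $J_0\ge v$ and $J_i\le\tau_i$ for all $i\ge1$. This proves (a).

**Optimality.** Let $\pi$ be as in (b), and put $\varepsilon_\pi=(1-\gamma)^2\mathrm{err}(\pi)/13$. Then $\varepsilon_n\le\varepsilon_\pi\le1/13$, so the grid contains some $\varepsilon\in[\varepsilon_\pi,2\varepsilon_\pi]$.

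Take the smallest grid value $\lambda$ with $\lambda\Lambda>\zeta_{\mathcal W}(\pi)^2$. It exists because $\Lambda>1$, and it satisfies
$$\lambda\Lambda\le\max\{2\zeta_{\mathcal W}(\pi)^2,\ \Lambda/n\}.$$
Since $L\le\log_2n$ and $\zeta_{\mathcal G}\le1$, condition (7) holds for large $c_1$.

Take the largest grid value $v\le J_0(\pi)-6\varepsilon/(1-\gamma)^2$. It exists because $6\varepsilon/(1-\gamma)^2\le\mathrm{err}(\pi)\le1/(1-\gamma)$. The policy $\pi$ meets all targets of this run, so the run accepts by Lemma 4. DRAC returns a policy whose parameter is at least $v$. Hence
$$J_0(\hat\pi)\ge v\ge J_0(\pi)-\frac{12\varepsilon_\pi}{(1-\gamma)^2}-\frac1{n(1-\gamma)}\ge J_0(\pi)-\mathrm{err}(\pi).$$

**Computation.** To solve (5), we use online conditional gradient [9]. Consider a convex set of Euclidean diameter $d$ and any sequence of linear payoffs with gradient norms at most $G$. This deterministic algorithm has regret $O(dGT^{3/4})$ after $T$ rounds. It makes one linear optimization call per round and plays convex combinations of the answers.

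Apply it to $\operatorname{conv}\mathcal W$ restricted to the data points, for which $d\le C\sqrt n$. In round $t$, answer the play $w_t$ with a test $k_t$ minimizing $\hat\ell_k(w_t)$, and use $\hat\ell_{k_t}$ as the payoff. By (4), finding $k_t$ takes $I+1$ linear calls to $\mathcal F$, each on $O(n|\mathcal A|)$ points.

The coefficient of $w(x)$ in $Y_{k,w}-\kappa_jD_w$ is at most $3$ in absolute value, so $G\le3(L+1)$. After $T=O((C\sqrt nL/\varepsilon)^4)=\mathrm{poly}(n)$ rounds,
$$\max_w\frac1T\sum_t\hat\ell_{k_t}(w)\le\frac1T\sum_t\hat\ell_{k_t}(w_t)+\varepsilon\le\min_k\hat\ell_k\Big(\frac1T\sum_tw_t\Big)+\varepsilon.$$
This is (5), with $\bar\beta$ uniform on $k_1,\dots,k_T$.

Each run has at most $2^L\le n$ calls at level zero. Thus every combination contains $\mathrm{poly}(n)$ tests, and every fitted step needs $\mathrm{poly}(n)$ regressions. Each $q_\alpha$ and $y$ is an explicit linear combination of $\mathrm{poly}(n)$ oracle outputs. There are $\mathrm{poly}(n)$ runs, which proves Theorem 1.

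In Corollary 1, the product term vanishes, and the stated sample size gives $\mathrm{err}(\pi^\star)\le\epsilon$. Apply the theorem to $\pi^\star$ with thresholds $\tau_i+\epsilon$. ∎

### E.2 Proof of Theorem 2

We adapt the planted-subset construction of Foster et al. [7]. Put $p=\zeta_1^2$, $r=\sqrt C\zeta_2/\zeta_1\le1$ and $S=4n^2$.

**Instances.** The states are $s_0,\mathsf m,\mathsf g,\mathsf z,\mathsf r,\mathsf e$ and $S$ *middle states*. An instance is given by a sign and by a *planted* half of the middle states. The two actions differ only at $s_0$.

From $s_0$, both actions lead to $\mathsf e$ with probability $1-p$. Otherwise action 1 leads to a uniform planted state and action 2 leads to $\mathsf m$. The state $\mathsf m$ moves to $\mathsf g$ or $\mathsf e$ with equal probability. We have $\mathsf g\to\mathsf r\to\mathsf e$ deterministically, and $\mathsf e$ is absorbing. The reward is $r$ at $\mathsf r$ and zero elsewhere. The remaining transitions are:

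| Sign | From a planted state | From another middle state | From $\mathsf z$ |
|---|---|---|---|
| $+$ | $\frac23\mathsf g+\frac13\mathsf e$ | $\frac23\mathsf z+\frac13\mathsf e$ | $\mathsf r$ |
| $-$ | $\frac13\mathsf g+\frac23\mathsf e$ | $\frac13\mathsf g+\frac23\mathsf z$ | $\mathsf e$ |

Every middle state reaches $\mathsf r$ with probability $\frac23$ under sign $+$ and $\frac13$ under sign $-$. So $Q^\pi$ depends only on the sign. Let $\mathcal F$ consist of these two functions. Action 1 is optimal under $+$ and action 2 under $-$. The wrong action loses $\gamma^3pr/6=pr/48$.

**Coverage and approximation errors.** Let $\mu$ be uniform over actions. Give mass $\frac14$ to $s_0$ and mass $p/(2C)$ to each of $\mathsf m,\mathsf g,\mathsf r$. Spread mass $p/(2C)$ uniformly over the middle states. Give $\mathsf z$ no mass, and give $\mathsf e$ the remainder, which is at least $\frac14$.

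Take $\pi^\star$ to be optimal at $s_0$ and uniform elsewhere. It never visits $\mathsf z$. Its weight is at most $4$ at $s_0$ and $\mathsf e$, and at most $C$ elsewhere, so it is covered.

Off the middle states, $w^{\pi^\star}$ depends only on the sign. Let $\mathcal W$ contain $0$ and these two functions, set to zero on the middle states. Since $d^{\pi^\star}$ puts mass at most $p/4$ there, $\zeta_{\mathcal W}(\pi^\star)^2\le p/4\le\zeta_1^2$.

For each $f\in\mathcal F$, the backup $\mathcal T_0^\pi f$ is the same for all policies and instances, except at $\mathsf z$ and the middle states. Set it to zero at those states to obtain the two elements of $\mathcal G$. Backups are at most $r$ there, so $\zeta_{\mathcal G}^2\le r^2p/(2C)\le\zeta_2^2$.

**Indistinguishability.** Fix a sign, and draw the planted half by relabeling the middle states uniformly at random. Each transition mentions at most one middle state. If the labels of middle states are erased, the data have the same law under both signs. Indeed, a uniform middle state moves to each of $\mathsf g,\mathsf z,\mathsf e$ with probability $\frac13$ in both cases.

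Some middle state appears twice with probability at most $\binom n2\frac2S\le\frac14$. Otherwise the labels form a uniform sequence of distinct labels, independent of the erased data. Each data law is therefore within total variation distance $\frac14$ of a common law, and the two laws are within $\frac12$ of each other.

Under one of the signs, the learner's policy thus takes the wrong action at $s_0$ with probability at least $\frac14$, averaged over planted halves. On some instance its expected suboptimality is at least
$$\frac14\cdot\frac{pr}{48}=\frac{\sqrt C\,\zeta_1\zeta_2}{192}.\qquad∎$$
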